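\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{palatino}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\SF}{\mathsf{S4}}
\newcommand{\csf}{\mathsf{CS4}}
\newcommand{\wsf}{\mathsf{WS4}}
\newcommand{\isf}{\mathsf{IS4}}
\newcommand{\IZF}{\mathsf{IZF}}
\newcommand{\DC}{\mathsf{DC}}
\newcommand{\DNS}{\mathsf{DNS}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\tv}[1]{[\![#1]\!]}
\newcommand{\tuple}[1]{\langle #1\rangle}

\title{A constructive McKinsey--Tarski theorem\\ and the modalities of the real line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By the McKinsey--Tarski theorem, $\SF$ is the logic of interior and closure on $\Q$ and on $\RR$.
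We ask which logic arises when these spaces are studied in intuitionistic set theory $\IZF$.
Let $\wsf$ be the constructive modal logic $\csf$ together with $\neg\Diamond\bot$.
First, a formula is provably valid in $\Q$ iff it is a theorem of $\wsf$, even if dependent choice is allowed.
Second, over $\IZF$ without choice, the same holds in $\RR$ for formulas with no negative occurrence of disjunction, but not for all formulas.
So the provable inclusions between combinations of interior, closure, and complement on $\RR$ are exactly the implications between modalities in $\wsf$.
They are decidable, and they leave infinitely many combinations distinct.
Third, the finiteness assertion of Kuratowski's closure--complement theorem, for second-countable spaces, is equivalent to the double negation shift on the natural numbers.
Under Church's thesis and Markov's principle, it fails for an explicit subset of $\RR$.
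\end{abstract}

\section{Introduction}

Two classical theorems tie $\SF$ to the real line.
McKinsey and Tarski~\cite{mt} proved that, if $\Box$ is interior and $\Diamond$ is closure, then $\SF$ is the logic of $\RR$ and of $\Q$.
The same is true of every nonempty metric space without isolated points~\cite{rs}.
Kuratowski~\cite{kuratowski} proved that closure and complement generate at most $14$ operators, and that one set of reals separates all of them.
These operators are the $14$ modalities of $\SF$~\cite{parry}.

Pacheco~\cite{pacheco} recently showed that the two main intuitionistic versions of $\SF$, namely $\csf$ and $\isf$, have infinitely many modalities.
He distinguishes this from Kuratowski's problem in constructive topology, since his models are classical and carry two topologies rather than one.
We show that the two problems coincide for the logic
\[
    \wsf := \csf + \neg\Diamond\bot,
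\]
which lies between $\csf$ and $\isf$.
The reason is a constructive form of the McKinsey--Tarski theorem.
Our results are the following:
\begin{itemize}
    \item for every nonempty metric space $X$ without isolated points, $\wsf$ is the logic of the $H$-valued subsets of $X$, for a suitable complete Heyting algebra $H$ (Theorem~\ref{thm:heyting});
    \item the formulas which $\IZF$ proves valid in $\Q$, with or without dependent choice, are exactly the theorems of $\wsf$ (Theorem~\ref{thm:Q});
    \item over $\IZF$ without choice, the same holds in $\RR$ for formulas without negative disjunctions, but $\RR$ provably validates a formula outside $\wsf$ (Theorems~\ref{thm:R} and~\ref{thm:extra});
    \item in a Heyting-valued model of $\IZF$, one set of reals separates all the non-equivalent modalities of $\wsf$ (Theorem~\ref{thm:kuratowski}); and
    \item over $\IZF$, all second-countable spaces have finitely many modalities iff the double negation shift holds on $\omega$, and in recursive mathematics $\RR$ has infinitely many (Theorems~\ref{thm:dns} and~\ref{thm:recursive}).
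\end{itemize}
These results bear on the choice of an intuitionistic $\SF$.
A standard argument for $\isf$ is that it results from reading the relational semantics of $\SF$ in an intuitionistic metatheory~\cite{simpson}.
Applied to the topological semantics, the same test selects $\wsf$.

\paragraph{Background.}
The logic $\csf$ is due to Alechina \emph{et al.}~\cite{alechina}, and the letter $\mathsf W$ refers to Wijesekera~\cite{wijesekera}, whose system includes $\neg\Diamond\bot$.
Aguilera, Fern\'andez-Duque, and Pacheco~\cite{afp} proved $\wsf$, which they call $\csf$, complete for a class of classical spaces with several topologies.
See~\cite{dgs} for the $\Diamond$-free language.
When $H$ is the topology of a space $Y$, our $H$-valued subsets of $X$ form a model of this kind on $X\times Y$, with its horizontal, vertical, and product topologies.
The classical logic of these three topologies on $\Q\times\Q$ was axiomatized by van Benthem \emph{et al.}~\cite{products}.
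Together, \cite{afp} and~\cite{products} suggest another route to the choice-free part of Theorem~\ref{thm:Q}.

De Groot~\cite{degroot} read monotone neighbourhood semantics in intuitionistic first-order logic and obtained a logic close to Wijesekera's.
There the points and neighbourhoods of a countermodel may be chosen freely.
Here the space is fixed, and in the case of $\RR$ we must also control which points it has in a given model of set theory.
Our tool is the presentation of complete Heyting algebras by covering rules~\cite{johnstone}, which is familiar from completeness proofs such as~\cite{sambin,goldblatt}.

Kuratowski's problem was studied constructively by Ciraulo~\cite{ciraulo}.
Interior and closure still generate at most $7$ operators, and he proved that interior and complement generate at most $31$; see also~\cite{bowron}.
We know of no published solution for closure and complement.
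For abstract modal logics, infinite families of $\{\neg,\Diamond\}$-modalities are due to Do\v sen~\cite{dosen} and Pacheco~\cite{pacheco}.

\section{Preliminaries}

Our metatheory is $\mathsf{ZFC}$.
Statements marked ($\IZF$) are proved in intuitionistic Zermelo--Fraenkel set theory, without choice.
We write $\DC$ for the axiom of dependent choice and $\RR$ for the Dedekind reals.

\paragraph{Syntax.}
Formulas are built from a countable set $\mathrm{Prop}$ of variables by $\bot,\land,\lor,\to,\Box,\Diamond$, and $\neg\varphi$ abbreviates $\varphi\to\bot$.
An occurrence of $\lor$ is \emph{negative} if it lies in the antecedents of an odd number of implications, and \emph{positive} otherwise.

\begin{definition}
The logic $\csf$ extends intuitionistic propositional logic by necessitation and the schemata
\begin{gather*}
    \Box(\varphi\to\psi)\to(\Box\varphi\to\Box\psi),\qquad
    \Box(\varphi\to\psi)\to(\Diamond\varphi\to\Diamond\psi),\\
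    \Box\varphi\to\varphi,\qquad \varphi\to\Diamond\varphi,\qquad
    \Box\varphi\to\Box\Box\varphi,\qquad \Diamond\Diamond\varphi\to\Diamond\varphi.
\end{gather*}
The logic $\wsf$ has the further axiom $\neg\Diamond\bot$.
\end{definition}

By induction on proofs, $\wsf\vdash\varphi$ iff $\csf\vdash\Box\neg\Diamond\bot\to\varphi$.
Since $\csf$ is decidable~\cite{balbiani}, so is $\wsf$.

A \emph{$\wsf$-algebra} is a Heyting algebra with monotone idempotent operations $\Box$ and $\Diamond$ such that $\Box$ preserves $1$ and $\land$, and
\[
    \Box a\le a\le\Diamond a,\qquad \Diamond 0=0,\qquad \Box a\land\Diamond b\le\Diamond(\Box a\land b).
\]
An element $u$ is \emph{open} if $u=\Box u$.
Every $\wsf$-algebra validates $\wsf$.
Conversely, the Lindenbaum algebra of $\wsf$ is a $\wsf$-algebra; for the last inequality, use $\Box a\le\Box(b\to\Box a\land b)$.
We write $[\varphi]$ for the class of $\varphi$ in this algebra.

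\paragraph{Topological semantics.}
In $\IZF$, a topology on $X$ is a family of subsets which contains $X$ and is closed under unions and binary intersections.
We say $U$ \emph{meets} $A$ if $U\cap A$ has an element.
The subsets of $X$ form a Heyting algebra with the pointwise operations; in particular $\neg A=\{x\in X\mid x\notin A\}$.
Set
\begin{align*}
    \Box A&:=\{x\mid \text{some open $U\ni x$ is contained in $A$}\},\\
    \Diamond A&:=\{x\mid \text{every open $U\ni x$ meets $A$}\}.
\end{align*}
An assignment of subsets to the variables gives each formula a value $\|\varphi\|\subseteq X$.
We say $\varphi$ is \emph{valid in $X$} if $\|\varphi\|=X$ for all assignments.

\begin{lemma}[$\IZF$]\label{lem:sound}
The subsets of a topological space form a $\wsf$-algebra.
\end{lemma}
\begin{proof}
If an open set meets $\Diamond A$, then it meets $A$, so $\Diamond\Diamond A=\Diamond A$.
As $X$ is open, $\Diamond\emptyset=\emptyset$.
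If $x\in\Box A\cap\Diamond B$ and $U\ni x$ is open, then the open set $U\cap\Box A$ meets $B$, so $U$ meets $\Box A\cap B$.
The other laws are immediate.
\end{proof}

\paragraph{Heyting-valued semantics.}
Let $X$ be a metric space, and let $B_n(x)$ be the \emph{closed} ball of radius $2^{-n}$ around $x$.
For a complete Heyting algebra $H$, give $H^X$ the pointwise Heyting operations and
\[
    (\Box\Phi)(x):=\bigvee_{n}\bigwedge_{y\in B_n(x)}\Phi(y),\qquad
    (\Diamond\Phi)(x):=\bigwedge_{n}\bigvee_{y\in B_n(x)}\Phi(y).
\]
A valuation $v:\mathrm{Prop}\to H^X$ extends to all formulas, and $\varphi$ is \emph{valid in $H^X$} if always $v(\varphi)=1$.

We use the following standard facts on the Heyting-valued universe $V^H$~\cite{grayson,fh}.
Every theorem of $\IZF$ has truth value $1$.
Every set $x$ has a standard name $\check x$, and a bounded formula about standard names has value $1$ or $0$ according to whether it is true or false.
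Quantifiers over $\check X$ are computed as meets and joins over $X$.
The natural numbers and the rationals of $V^H$ are $\check\omega$ and $\check\Q$.
Each standard real is a real of $V^H$, but there may be others.

\begin{lemma}\label{lem:transfer}
For every $v:\mathrm{Prop}\to H^X$ there is, in $V^H$, an assignment on the metric space $\check X$ such that $\tv{\check x\in\|\varphi\|}=v(\varphi)(x)$ for all $\varphi$ and $x\in X$.
In particular, the theorems of $\wsf$ are valid in $H^X$.
\end{lemma}
\begin{proof}
Assign to $p$ the subset of $\check X$ which contains $\check x$ with value $v(p)(x)$.
In a metric space, $x\in\Box A$ means $\exists n\,\forall y\in B_n(x)\,(y\in A)$, and $x\in\Diamond A$ means $\forall n\,\exists y\in B_n(x)\,(y\in A)$.
The first claim follows by induction on $\varphi$, and the second then follows from Lemma~\ref{lem:sound}.
\end{proof}

\paragraph{Birelational semantics.}
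An \emph{infallible model} is a set with preorders $\preceq$ and $\sqsubseteq$, and a valuation in the $\preceq$-upsets, such that $w\sqsubseteq u\preceq u'$ implies $w\preceq w'\sqsubseteq u'$ for some $w'$.
The connectives are read intuitionistically along $\preceq$.
The formula $\Box\varphi$ (respectively, $\Diamond\varphi$) holds at $w$ if, for every $w'\succeq w$, the formula $\varphi$ holds at all (respectively, some) $u\sqsupseteq w'$.
The logic $\wsf$ is sound for these models~\cite{alechina,balbiani}.

\paragraph{Modalities.}
A \emph{modality} is a finite word over $\{\neg,\Box,\Diamond\}$.
It acts both on formulas and on the subsets of a space.
The model in Section~3 of~\cite{pacheco} is infallible, and so it gives:

\begin{proposition}[Pacheco]\label{prop:pacheco}
The formulas $(\neg\Diamond)^np$, for $n\in\omega$, are pairwise non-equivalent in $\wsf$.
\end{proposition}

\section{The case for Heyting-valued subsets}\label{sec:heyting}

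Fix a nonempty metric space $X$ without isolated points and a countable $\wsf$-algebra $L$ with $0\ne1$.
We build truth values out of finite lists of promises that given elements of $L$ hold at given points of $X$.
We define two algebras of truth values: $H_1$ respects disjunction, while $H_0$ will add no real numbers.

For each $x\in X$, choose an injective sequence in $X\setminus\{x\}$ converging to $x$.
Partition its range into infinite sets $S_{x,a}$, one for each $a\in L$.

\begin{definition}
For $x\in X$, $a\in L$, and $n\in\omega$, the \emph{basic conditions} are the following functions $X\to L$, each equal to $1$ where no value is specified:
\begin{itemize}
    \item $\pi_{x,a}$ has value $a$ at $x$;
    \item $\beta_{x,a,n}$ has value $\Box a$ on $B_n(x)$;
    \item $\gamma_{x,a,n}$ has value $\Diamond a$ at $x$ and value $a$ on $S_{x,a}\cap B_n(x)$.
\end{itemize}
A \emph{condition} is a finite pointwise meet of basic conditions.
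Let $P$ be the set of conditions, ordered pointwise; its top element is the constant function $1$.
Let $Z$ be the set of conditions which take the value $0$ somewhere.
The other conditions are \emph{consistent}.
\end{definition}

\begin{lemma}\label{lem:local}
Let $f\in P$ and $x\in X$. For all large enough $n$:
\begin{enumerate}
    \item\label{it:dia} $f(x)\le\Diamond f(y)$ for all $y\in B_n(x)$; and
    \item\label{it:box} $f(y)$ is open and $f(x)\le f(y)$ for all $y\in S_{x,1}\cap B_n(x)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $f$ as a finite meet of basic conditions, and consider their values at points $y\ne x$ close to $x$.
The factors $\pi_{z,a}$ have value $1$ there, and so do the factors $\gamma_{z,a,m}$ with $z\neq x$.
A factor $\beta_{z,a,m}$ with $x\notin B_m(z)$ also has value $1$, since the ball is closed.
If $x\in B_m(z)$, its value is $\Box a$ or $1$, and both are open elements above $f(x)$.
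Finally, a factor $\gamma_{x,a,m}$ ensures that $f(x)\le\Diamond a$.
Its value is $a$ or $1$, and it is $1$ outside $S_{x,a}$.

The sets $S_{x,a}$ are disjoint.
So for each such $y$ there is an open $u\ge f(x)$ such that either $f(y)=u$, or $f(y)=u\land a$ with $y\in S_{x,a}$ and $f(x)\le\Diamond a$.
This gives Item~\ref{it:box}.
It also gives Item~\ref{it:dia}, because $u\le\Diamond u$ and $u\land\Diamond a\le\Diamond(u\land a)$, and the case $y=x$ is trivial.
\end{proof}

\begin{definition}
A \emph{rule} consists of a point $x$, a \emph{premise} in $L$, and a \emph{family} $(g_i)$ of basic conditions.
For all $x\in X$ and $a,b\in L$ we have:
\begin{itemize}
    \item a \emph{$\Box$-rule} at $x$, with premise $\Box a$ and family $(\beta_{x,a,n})_{n\in\omega}$;
    \item a \emph{$\Diamond$-rule} at $x$, with premise $\Diamond a$ and family $(\gamma_{x,a,n})_{n\in\omega}$;
    \item a \emph{$\lor$-rule} at $x$, with premise $a\lor b$ and family $(\pi_{x,a},\pi_{x,b})$.
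\end{itemize}
The rule \emph{applies} to $f$ if $f(x)$ is below its premise.
A set $I\subseteq P$ is \emph{closed} under the rule if $f\in I$ whenever the rule applies to $f$ and $f\land g_i\in I$ for all $i$.

Let $H_0$ consist of the downsets of $P$ which contain $Z$ and are closed under all $\Box$- and $\Diamond$-rules.
Let $H_1$ consist of the members of $H_0$ which are also closed under all $\lor$-rules.
\end{definition}

\begin{lemma}\label{lem:cha}
Both $H_0$ and $H_1$ are complete Heyting algebras under inclusion.
Meets are intersections, and $I\to J=\{f\mid \text{every $g\le f$ in $I$ is in $J$}\}$.
\end{lemma}
\begin{proof}
Both families are closed under intersections.
The set given for $I\to J$ is the largest downset whose intersection with $I$ lies in $J$, and it contains $Z$.
It remains to show that it is closed under any rule under which $J$ is closed.
Suppose the rule applies to $f$, and all $f\land g_i$ lie in $I\to J$.
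If $g\le f$ is in $I$, then the rule applies to $g$ and all $g\land g_i$ lie in $J$.
Hence $g\in J$.
\end{proof}

For $K\subseteq X$ and $c\in L$, put
\[
    [K,c]:=Z\cup\{f\in P\mid f(y)\le c\text{ for some }y\in K\},
\]
and write $[x,c]$ for $[\{x\},c]$.
The next lemma says that the rules have no unintended consequences.

\begin{lemma}\label{lem:closed}
Suppose that $K$ is a singleton, or that $K$ is closed and $c=\Diamond c$.
Then $[K,c]\in H_1$.
In particular, $Z=[x,0]$ is the least element of both $H_0$ and $H_1$.
\end{lemma}
\begin{proof}
Clearly $[K,c]$ is a downset.
Let $f\notin[K,c]$, and take a rule at $x$ which applies to $f$.
We find $i$ such that $f\land g_i\notin[K,c]$.

Consider a $\lor$-rule with premise $a\lor b$.
Put $d:=c$ if $x\in K$, and $d:=0$ otherwise.
Then $f(x)\not\le d$.
By distributivity, $f(x)\land a\not\le d$ or $f(x)\land b\not\le d$.
The corresponding $f\land g_i$ is outside $[K,c]$, as it agrees with $f$ away from $x$.

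Now consider a $\Box$- or $\Diamond$-rule, and put $f_n:=f\land g_n$.
Then $f_n(x)=f(x)$, and $f_n$ agrees with $f_0$ on $B_n(x)$ and with $f$ elsewhere.
By Lemma~\ref{lem:local} for $f_0$, all large $n$ satisfy
\begin{equation}\label{eq:near}
    f(x)\le\Diamond f_n(y)\quad\text{for all }y\in B_n(x).
\end{equation}
Since $f(x)\ne0=\Diamond0$, these $f_n$ are consistent.
We claim that $f_n\notin[K,c]$ for large $n$.
If $x\notin K$, then $B_n(x)$ misses $K$ for large $n$, so $f_n$ agrees with $f$ on $K$.
They also agree on $K$ if $K=\{x\}$.
In the remaining case, $x\in K$ and $c=\Diamond c$.
If $f_n(y)\le c$ with $y\in K$, then $y\in B_n(x)$, and \eqref{eq:near} gives $f(x)\le c$.
This contradicts $f\notin[K,c]$.
\end{proof}

\begin{lemma}\label{lem:embed}
Let $H$ be $H_0$ or $H_1$, and define $h:L\to H^X$ by $h(a)(x):=[x,a]$.
Then $h$ is injective and preserves $0,1,\land,\to,\Box$, and $\Diamond$.
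If $H=H_1$, it also preserves $\lor$.
\end{lemma}
\begin{proof}
The cases of $0$, $1$, and $\land$ are immediate, so $h$ is monotone.
As every element of $H$ contains $Z$, we only need to check inclusions on consistent conditions $f$.

\emph{Implication.}
We have $[x,a\to b]\cap[x,a]\subseteq[x,b]$.
Conversely, suppose $f(x)\not\le a\to b$.
Then $f(x)\land a\not\le b$.
So $f\land\pi_{x,a}$ is consistent and lies in $[x,a]\setminus[x,b]$.
Hence $f\notin[x,a]\to[x,b]$.

\emph{Box.}
Suppose $f(x)\le\Box a$.
Then $f\land\beta_{x,a,n}\in\bigcap_{y\in B_n(x)}[y,a]$ for every $n$, and the $\Box$-rule gives $f\in(\Box h(a))(x)$.
For the converse, it suffices to show that $\bigcap_{y\in B_n(x)}[y,a]\subseteq[x,\Box a]$ for each $n$.
Let $f$ be in this intersection.
By Lemma~\ref{lem:local}, there is $y\in B_n(x)$ with $f(y)$ open and $f(x)\le f(y)$.
From $f(y)\le a$ we get $f(x)\le f(y)\le\Box a$.

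\emph{Diamond.}
Put $J_n:=\bigvee_{y\in B_n(x)}[y,a]$.
Suppose $f(x)\le\Diamond a$, and fix $n$.
For each $m$ there is $y\in S_{x,a}\cap B_m(x)\cap B_n(x)$, and then $f\land\gamma_{x,a,m}\in[y,a]\subseteq J_n$.
The $\Diamond$-rule gives $f\in J_n$.
Now suppose $f(x)\not\le\Diamond a$, and take $n$ as in Lemma~\ref{lem:local}.
No $y\in B_n(x)$ has $f(y)\le\Diamond a$, since otherwise $f(x)\le\Diamond\Diamond a=\Diamond a$.
So $f\notin[B_n(x),\Diamond a]$.
By Lemma~\ref{lem:closed}, this set belongs to $H$.
It contains $[y,a]$ for every $y\in B_n(x)$, and so it contains $J_n$.
Therefore $f\notin J_n$.

\emph{Disjunction.}
In $H_1$, the $\lor$-rule gives $[x,a\lor b]\subseteq[x,a]\lor[x,b]$, and monotonicity gives the converse.

Finally, if $a\not\le b$, then $\pi_{x,a}\in[x,a]\setminus[x,b]$.
So $h$ is injective.
\end{proof}

From now on, $L$ is the Lindenbaum algebra of $\wsf$.
Under the valuation $p\mapsto h([p])$ in $H_1^X$, each formula $\varphi$ has value $h([\varphi])$.
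With Lemma~\ref{lem:transfer}, this yields:

\begin{theorem}\label{thm:heyting}
For every nonempty metric space $X$ without isolated points, there is a complete Heyting algebra $H$ such that the formulas valid in $H^X$ are exactly the theorems of $\wsf$.
\end{theorem}

\section{The case for \texorpdfstring{$\Q$}{Q}}

To accommodate dependent choice, we replace $H_1$ by the algebra $\OO$ of open subsets of the Baire space $\omega^\omega$.
This algebra underlies Moschovakis's model of intuitionistic analysis~\cite{moschovakis}.
The replacement is a variant of the usual construction of a Beth tree.

\begin{lemma}\label{lem:baire}
If $X=\Q$, there is an injective map $e:H_1\to\OO$ which preserves $\to$ and all meets and joins.
\end{lemma}
\begin{proof}
There are countably many conditions and rules.
List the rules as $R_0,R_1,\dots$, each appearing infinitely often.
We attach a consistent condition $f_s$ to each $s\in\omega^{<\omega}$, starting with $1$ at the root.
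If $s$ has length $k$, let the \emph{children} $f_{s0},f_{s1},\dots$ list, possibly with repetitions, all consistent $g\le f_s$ with the following property: if $R_k$ applies to $f_s$, then $g$ is below a member of the family of $R_k$.
We claim:
\begin{equation}\label{eq:child}
    \text{if $J\in H_1$, $g\le f_s$, and $g\notin J$, then some child is below $g$ and outside $J$.}
\end{equation}
If $R_k$ does not apply to $f_s$, take $g$ itself.
Otherwise $R_k$ applies to $g$, so some $g\land g_i$ is outside $J$.
Taking $J=Z$ and $g=f_s$ also shows that the list of children is nonempty.

Let $e(I):=\{\alpha\in\omega^\omega\mid f_{\alpha\restriction k}\in I\text{ for some }k\}$, and let $N_s$ be the basic open set given by $s$.
Then
\begin{equation}\label{eq:cyl}
    N_s\subseteq e(I)\iff f_s\in I.
\end{equation}
Indeed, if $f_s\notin I$, then iterating \eqref{eq:child} gives a branch through $s$ which never enters $I$.
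The other direction is clear.
By \eqref{eq:cyl}, $e(\bigcap_j I_j)$ is the interior of $\bigcap_je(I_j)$, so $e$ preserves meets.

For joins, let $O:=\bigcup_je(I_j)$.
Let $W$ be the set of all $f\in P$ such that $N_s\subseteq O$ whenever $f_s\le f$.
This is a downset containing $Z$ and every $I_j$.
Suppose a rule applies to $f$ and all $f\land g_i$ are in $W$.
Let $f_s\le f$ and $\alpha\in N_s$.
The rule is $R_k$ for some $k\ge|s|$, so $f_{\alpha\restriction(k+1)}\le f\land g_i$ for some $i$.
Hence $\alpha\in O$, and so $f\in W$.
Thus $W\in H_1$, which gives $\bigvee_jI_j\subseteq W$ and $e(\bigvee_jI_j)=O$.

For implication, $e(I\to J)\cap e(I)\subseteq e(J)$ since $e$ preserves meets.
Conversely, suppose $N_s\cap e(I)\subseteq e(J)$.
If $f_s\notin I\to J$, then some $g\le f_s$ lies in $I\setminus J$.
By \eqref{eq:child}, so does some child $f_{sm}$.
By \eqref{eq:cyl}, $N_{sm}$ is contained in $e(I)$ but not in $e(J)$, a contradiction.
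So $N_s\subseteq e(I\to J)$.
Taking $s$ to be the root, we see that $e(I)\subseteq e(J)$ implies $1\in I\to J$, that is, $I\subseteq J$.
\end{proof}

The next fact is well known.

\begin{lemma}\label{lem:dc}
$\DC$ holds in $V^\OO$.
\end{lemma}
\begin{proof}
Every open cover of an open subset of $\omega^\omega$ is refined by a partition into basic open sets.
Names can be glued along such a partition, so the value of an existential statement is attained by a single name.
Let $O$ be the value of $x_0\in a\land\forall x\in a\,\exists y\in a\,R(x,y)$.
Choose names $x_1,x_2,\dots$ with $O\subseteq\tv{x_{n+1}\in a\land R(x_n,x_{n+1})}$.
The name for the function $\check n\mapsto x_n$ is the required sequence on $O$.
\end{proof}

\begin{theorem}\label{thm:Q}
For every formula $\varphi$, the following are equivalent:
\begin{enumerate}
    \item $\wsf\vdash\varphi$;
    \item $\IZF$ proves that $\varphi$ is valid in every topological space;
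    \item $\IZF+\DC$ proves that $\varphi$ is valid in $\Q$.
\end{enumerate}
\end{theorem}
\begin{proof}
Lemma~\ref{lem:sound} shows that (1) implies (2), which clearly implies (3).
Assume (3).
By Lemmas~\ref{lem:transfer} and~\ref{lem:dc}, $\varphi$ is valid in $\OO^\Q$.
By Lemmas~\ref{lem:embed} and~\ref{lem:baire}, the map $a\mapsto e\circ h(a)$ embeds $L$ into $\OO^\Q$ and preserves all operations.
So $[\varphi]=1$.
\end{proof}

\section{The case for \texorpdfstring{$\RR$}{R}}

Theorem~\ref{thm:heyting} applies to $X=\RR$, but it only describes the subspace $\check\RR$ of the real line of $V^H$.
To reach the whole line we use $H_0$, built from $X=\RR$.
Its essential feature is that the family of each of its rules is a chain.
This is the reason for placing the witnesses for $\Diamond a$ on tails of a fixed sequence.

\begin{lemma}\label{lem:reals}
In $V^{H_0}$, every real number belongs to $\check\RR$.
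\end{lemma}
\begin{proof}
We first show that $I\lor J=I\cup J$ in $H_0$.
The family of a $\Box$- or $\Diamond$-rule satisfies $g_0\le g_1\le\cdots$.
If all $f\land g_n$ lie in $I\cup J$, then infinitely many lie in one of these downsets, and so all of them do.
Hence $I\cup J$ is closed under the rule.

Let $\xi$ be a name, let $m\ge1$, and let $f\in\tv{\xi\in\RR\land -m<\xi<m}$ be consistent.
The set $D:=\{s\in\Q\mid f\in\tv{s<\xi}\}$ is downward closed, contains $-m$, and omits $m$.
Let $r:=\sup D$.
Then $f\in\tv{s<\xi}$ for all rationals $s<r$.
Given a rational $t>r$, choose a rational $s$ with $r<s<t$.
Dedekind cuts are located, so
\[
    f\in\tv{s<\xi\lor\xi<t}=\tv{s<\xi}\cup\tv{\xi<t}.
\]
As $s\notin D$, we get $f\in\tv{\xi<t}$.
Meets are intersections, so $f\in\tv{\xi=\check r}$.

This shows that $\tv{\xi\in\RR\land-m<\xi<m}\subseteq\tv{\xi\in\check\RR}$.
Now take the join over $m$.
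\end{proof}

\begin{lemma}\label{lem:polarity}
Let $v(p):=h([p])$ in $H_0^\RR$.
If $\varphi$ has no negative disjunction, then $v(\varphi)\le h([\varphi])$.
If $\varphi$ has no positive disjunction, then $h([\varphi])\le v(\varphi)$.
\end{lemma}
\begin{proof}
We use simultaneous induction and Lemma~\ref{lem:embed}.
The steps for $\land$, $\Box$, and $\Diamond$ follow by monotonicity.
For an implication, apply the opposite claim to the antecedent.
The case where $\varphi$ is a disjunction arises only in the first claim, and follows from $h(a)\lor h(b)\le h(a\lor b)$.
\end{proof}

\begin{theorem}\label{thm:R}
Let $\varphi$ have no negative occurrence of $\lor$.
Then $\wsf\vdash\varphi$ iff $\IZF$ proves that $\varphi$ is valid in $\RR$.
\end{theorem}
\begin{proof}
One direction is Lemma~\ref{lem:sound}.
If $\IZF$ proves $\varphi$ valid in $\RR$, then $v(\varphi)=1$ by Lemmas~\ref{lem:transfer} and~\ref{lem:reals}.
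So $h([\varphi])=1$ by Lemma~\ref{lem:polarity}, and hence $[\varphi]=1$.
\end{proof}

We now show that the restriction on $\varphi$ cannot be dropped.
Let
\[
    \theta:=\bigl(\Box(\Box p\lor\neg\Box p)\land\Box(\Box q\lor\neg\Box q)\land\Diamond\Box p\land\neg\Box p\bigr)\to\bigl(\Diamond\Box q\lor\Box\neg\Box q\bigr).
\]
The first half of the next proof is the familiar derivation of omniscience from a discontinuity, which goes back to Grilliot~\cite{grilliot}.

\begin{lemma}[$\IZF$]\label{lem:theta}
The formula $\theta$ is valid in $\RR$.
\end{lemma}
\begin{proof}
Let $U:=\|\Box p\|$ and $W:=\|\Box q\|$, and suppose the antecedent holds at $x$.
After an affine change of coordinates, $x=0$ and membership in the open sets $U$ and $W$ is decidable on $[-1,1]$.
Put $I_n:=(-2^{-n},2^{-n})$.
As $0\in\Diamond U$, each $U\cap I_n$ contains a rational.
By decidability, there is a first such rational $r_n$ in a fixed enumeration of $\Q$.

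We claim that every $\alpha\in2^\omega$ either takes the value $1$ or is constantly $0$.
Let $y_m:=r_n$ if $n\le m$ is least with $\alpha(n)=1$, and $y_m:=0$ if there is no such $n$.
We have $|y_{m'}-y_m|\le2^{-m-1}$ for $m'\ge m$, so this sequence has a limit $y\in[-1,1]$.
If $y\notin U$, then $\alpha$ is constantly $0$.
If $y\in U$, take $m$ with $y+I_m\subseteq U$.
Since $0\notin U$, we cannot have $y_m=0$.
So $\alpha(n)=1$ for some $n\le m$.

By the claim, for each $n$ the set $W\cap I_n$ either contains a rational or contains none.
In the second case it is empty, being open.
Apply the claim to the sequence recording which case holds.
Either $W$ meets every $I_n$, and $0\in\Diamond W$; or some $W\cap I_n$ is empty, and $0\in\Box\neg W$.
\end{proof}

\begin{lemma}\label{lem:nottheta}
$\wsf\nvdash\theta$.
\end{lemma}
\begin{proof}
Take worlds $x_0,y_0,x_1,y_1,z_1$.
Apart from the reflexive pairs, let
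\[
    x_0\preceq x_1,\quad y_0\preceq y_1,\qquad
    x_0\sqsubseteq y_0,\quad x_1\sqsubseteq y_1,\quad x_1\sqsubseteq z_1.
\]
Let $p$ hold on $\{y_0,y_1\}$ and $q$ on $\{z_1\}$.
This is an infallible model.
The formulas $\Box p$ and $\Box q$ define these same two sets, whose complements are $\preceq$-upsets.
So the antecedent of $\theta$ holds at $x_0$.
But $\Diamond\Box q$ fails at $x_0$ since $x_0\not\sqsubseteq z_1$, and $\Box\neg\Box q$ fails since $x_0\preceq x_1\sqsubseteq z_1$.
\end{proof}

Combining the last two lemmas with Theorem~\ref{thm:Q}, we see that the modal language separates $\Q$ from $\RR$ constructively:

\begin{theorem}\label{thm:extra}
The formulas which $\IZF$ proves valid in $\RR$ properly include $\wsf$.
In particular, $\IZF$ proves $\theta$ valid in $\RR$, while $\IZF+\DC$ does not prove it valid in $\Q$.
\end{theorem}

\section{The case for modalities}

Modalities contain no disjunctions, so the previous section applies to them without restriction.
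It also provides a counterpart of Kuratowski's $14$-set.

\begin{theorem}\label{thm:kuratowski}
For modalities $\sigma$ and $\tau$, the following are equivalent, and it is decidable whether they hold:
\begin{enumerate}
    \item $\wsf\vdash\sigma p\to\tau p$;
    \item $\IZF$ proves $\sigma A\subseteq\tau A$ for all subsets $A$ of all topological spaces;
    \item $\IZF$ proves $\sigma A\subseteq\tau A$ for all $A\subseteq\RR$.
\end{enumerate}
Moreover, in $V^{H_0}$ there is a set $A\subseteq\RR$ such that $\sigma A\subseteq\tau A$ has value $0$ whenever (1) fails.
In this model, the sets $(\neg\Diamond)^nA$ are pairwise distinct.
\end{theorem}
\begin{proof}
The first part follows from Lemma~\ref{lem:sound}, Theorem~\ref{thm:R}, and the decidability of $\wsf$.
Let $A$ be the set given by $h([p])$, and let $a:=[\sigma p\to\tau p]$.
By Lemmas~\ref{lem:transfer}, \ref{lem:reals}, and~\ref{lem:polarity},
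\[
    \tv{\sigma A\subseteq\tau A}=\bigcap_{x\in\RR}[x,a].
\]
Every condition equals $1$ outside a bounded set.
So if $a\ne1$, this intersection is $Z$.
The last claim follows from Proposition~\ref{prop:pacheco}.
\end{proof}

We next identify how much classical logic is needed to restore finiteness.
The \emph{double negation shift} $\DNS$ states that, for every $E\subseteq\omega$,
\[
    \forall n\,\neg\neg(n\in E)\to\neg\neg\forall n\,(n\in E).
\]
A space is \emph{second-countable} if some sequence $(U_n)_{n\in\omega}$ of open sets is a base.
The count in the next proof follows the pattern of Pacheco's bound for crisp G\"odel $\SF$~\cite{pacheco}.

\begin{lemma}[$\IZF$]\label{lem:finite}
Assume $\DNS$.
There is a list of $203$ modalities such that, on every second-countable space, each modality acts as one on the list.
\end{lemma}
\begin{proof}
Write $j$ for $\neg\neg$.
We first prove
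\begin{equation}\label{eq:dns}
    j\Diamond A=\neg\Box\neg A\qquad\text{and}\qquad j\Box\Diamond A=j\Box j\Diamond A.
\end{equation}
The inclusions from left to right hold in every space.
For the converses, recall that $\chi\to\neg\neg\chi'$ intuitionistically implies $\neg\neg(\chi\to\chi')$.

Let $x\in\neg\Box\neg A$.
If $x\in U_n$, then $\neg\neg(U_n\text{ meets }A)$.
So $\DNS$ gives $\neg\neg\forall n\,(x\in U_n\to U_n\text{ meets }A)$, that is, $x\in j\Diamond A$.
Next, let $U\subseteq j\Diamond A$ be open.
If $U_n$ meets $U$, then $\neg\neg(U_n\text{ meets }A)$.
So $\DNS$ gives $\neg\neg\forall n\,(U_n\text{ meets }U\to U_n\text{ meets }A)$, whence $\neg\neg(U\subseteq\Diamond A)$.
Thus $\Box j\Diamond A\subseteq j\Box\Diamond A$, and \eqref{eq:dns} follows.

On the sets $A$ with $jA=A$, the map $\neg$ is an order-reversing involution, and $i:=j\Box$ is monotone, deflationary, and idempotent.
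With $k:=\neg i\neg$, we have $ik=iik\le ikik\le ikk=ik$.
So $i\neg i\neg i\neg i=i\neg i$, and on these sets every word in $i$ and $\neg$ reduces to one of $14$ words $\kappa$.

We claim that every $j\sigma$ acts as some $\kappa j$ or $\kappa j\Box$.
We may assume that $\Box\Box$ does not occur in $\sigma$.
The claim is clear if $\sigma$ is empty or $\sigma=\Box$.
Otherwise it follows by induction from \eqref{eq:dns}: we have $j\neg\tau=\neg j\tau$ and $j\Diamond\tau=\neg i\neg j\tau$, and $j\Box\tau=ij\tau$ if $\tau$ starts with $\neg$ or $\Diamond$.

The calculation for $ikik$, and its dual, also reduce each word in $\Box$ and $\Diamond$ to one of $7$ words $\rho$.
So every modality acts as some $\rho$ or as some $\rho\neg\tau=\rho j(\neg\tau)$.
This leaves at most $7+7\cdot28=203$ possibilities.
\end{proof}

For the converse, we turn one failure of $\DNS$ into an infinite chain of sets.
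We work in $\IZF$.
For $N\in\omega$ and a decidable set $G$ of positive integers, put
\[
    \tuple{N,G}:=N+\sum_{k\in G}3^{-k}.
\]
If $|\tuple{N,G}-\tuple{N',G'}|<3^{-n}/2$, then $N=N'$ and $G,G'$ agree on $[1,n]$.
In particular, $\tuple{N,G}$ determines $N$ and $G$.
Below, \emph{finite} means decidable and bounded.

\begin{definition}
A \emph{gap relation} is a binary relation $C$ on the positive integers such that:
\begin{itemize}
    \item $C(k,l)$ implies $C(k',l')$ whenever $k'\le k$ and $l\le l'$;
    \item $\forall k\,\neg\neg\exists l\,C(k,l)$; and
    \item $\neg\forall k\,\exists l\,C(k,l)$.
\end{itemize}
A decidable set $G$ is \emph{sparse} if $C(k,l)$ for all $k<l$ in $G$.
For $r\in\omega$, let $A_r^*$ be the set of all $\tuple{N,G}$ such that $G$ is sparse and has at least $N-r$ elements.
Let $A_r\subseteq A_r^*$ consist of the points for which $G$ is finite.
\end{definition}

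\begin{lemma}[$\IZF$]\label{lem:ladder}
Let $C$ be a gap relation.
With closures taken in $\RR$, for all $r$:
\begin{enumerate}
    \item\label{it:up} $A_{r+1}\subseteq\neg\neg\Diamond A_r$;
    \item\label{it:down} if $\tuple{N,G}\in\Diamond A_r^*$, then $G$ is sparse and $\neg\neg(G$ has at least $N-r-1$ elements$)$;
    \item\label{it:new} the integer $r+1$ lies in $A_{r+1}$ but not in $A_r^*$.
\end{enumerate}
\end{lemma}
\begin{proof}
For Item~\ref{it:up}, let $\tuple{N,G}\in A_{r+1}$ and let $k\ge1$ bound $G$.
If $C(k,l)$, then the points $\tuple{N,G\cup\{l'\}}$ with $l'>\max(k,l)$ lie in $A_r$ and converge to $\tuple{N,G}$.
Now use $\neg\neg\exists l\,C(k,l)$.

For Item~\ref{it:down}, note that for each $n$ there is a sparse $G'$ with at least $N-r$ elements which agrees with $G$ on $[1,n]$.
So $G$ is sparse.
Suppose $G$ does not have $N-r-1$ distinct elements.
Then $G\cap[1,n]$ has at most $N-r-2$ elements, so $G'$ contains $k,l$ with $n<k<l$.
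Thus $C(k,l)$, and so $C(n,l)$.
As $n$ was arbitrary, this contradicts the last clause in the definition of a gap relation.

Item~\ref{it:new} holds because $r+1=\tuple{r+1,\emptyset}$.
\end{proof}

\begin{theorem}[$\IZF$]\label{thm:dns}
The following are equivalent:
\begin{enumerate}
    \item $\DNS$;
    \item on each second-countable space, every modality acts as one from some finite list;
    \item on each second-countable space, every word in $\neg$ and $\Diamond$ acts as a modality from some finite list;
    \item no subspace of $\Q$ has a subset $A$ for which the sets $(\neg\neg\Diamond)^nA$, computed in that subspace, are pairwise distinct.
\end{enumerate}
\end{theorem}
\begin{proof}
Lemma~\ref{lem:finite} shows that (1) implies (2), which implies (3).
The pigeonhole principle, applied to finitely many of the words $(\neg\neg\Diamond)^n$, shows that (3) implies (4).

Assume (4), and suppose that $\forall n\,\neg\neg(n\in E)$ and $\neg\forall n\,(n\in E)$.
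To prove $\DNS$, it suffices to reach a contradiction.
Let $C(k,l)$ say that $\{0,\dots,k\}\subseteq E$.
This is a gap relation, since $\neg\neg$ commutes with finite conjunctions.
Let $Y:=\bigcup_rA_r\subseteq\Q$.
It is decidable whether a finite set has at least a given number of elements.
So Items~\ref{it:up} and~\ref{it:down} of Lemma~\ref{lem:ladder} give $\neg\neg\Diamond A_r=A_{r+1}$ in the subspace $Y$.
By Item~\ref{it:new}, the sets $(\neg\neg\Diamond)^nA_0=A_n$ increase strictly.
This contradicts (4).
\end{proof}

In recursive constructive mathematics~\cite{br}, the same construction works in $\RR$ itself.
\emph{Church's thesis} states that every function $\omega\to\omega$ is computable.
\emph{Markov's principle} states that $\neg\neg\exists n\,(\alpha(n)=1)$ implies $\exists n\,(\alpha(n)=1)$ for every $\alpha\in2^\omega$.

\begin{theorem}[$\IZF$]\label{thm:recursive}
Assume Church's thesis and Markov's principle.
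Let $C(k,l)$ say that each of the first $k$ Turing machines which halts on the empty input does so within $l$ steps, and define $A_0$ from $C$ as above.
Then the sets $(\neg\neg\Diamond)^nA_0$, computed in $\RR$, are pairwise distinct.
\end{theorem}
\begin{proof}
We check that $C$ is a gap relation.
The first clause is clear.
The second follows from the double negation of finitely many instances of excluded middle.
If $\forall k\,\exists l\,C(k,l)$, then the halting set has a characteristic function, contrary to Church's thesis.
Note also that $\neg\neg C(k,l)$ implies $C(k,l)$, since $C(k,l)$ is a universal statement with a decidable matrix.

Let $K$ be the set of all $\tuple{N,G}$.
We claim that $\neg\neg\Diamond K\subseteq K$.
For each $n$, the set $K$ is covered by the closed intervals of length $3^{-n}/2$ with left endpoints $\tuple{N,F}$, where $F\subseteq[1,n]$ is finite.
Distinct intervals are at distance at least $3^{-n}/2$.
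Let $x\in\neg\neg\Diamond K$.
A close enough rational approximation bounds $x$ away from all but one of the intervals.
Membership in a closed interval follows from its double negation, so $x$ lies in that one.
As $n$ varies, these nested intervals determine $N$ and $G$ with $x=\tuple{N,G}$.

Now let $x\in\neg\neg\Diamond A_r^*$, and write $x=\tuple{N,G}$.
By Item~\ref{it:down} of Lemma~\ref{lem:ladder} and the remark on $C$, the set $G$ is sparse.
By the same item and Markov's principle, it has at least $N-r-1$ elements.
Hence $\neg\neg\Diamond A_r^*\subseteq A_{r+1}^*$.
With Item~\ref{it:up}, induction gives
\[
    A_n\subseteq(\neg\neg\Diamond)^nA_0\subseteq A_n^*.
\]
The middle terms increase with $n$, and by Item~\ref{it:new} they increase strictly.
\end{proof}

\section{Conclusion}

In intuitionistic set theory, $\wsf$ takes over the topological role of $\SF$.
It is the logic of all spaces and of $\Q$, and its modalities are the combinations of interior, closure, and complement on $\RR$.
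Two questions about the real line remain.

The first is to determine all the formulas which $\IZF$ proves valid in $\RR$.
This logic contains $\wsf$ and $\theta$, and by Theorem~\ref{thm:R} each of its theorems outside $\wsf$ has a negative disjunction.
We do not know whether it is decidable or finitely axiomatizable.

The second is whether Theorem~\ref{thm:R} still holds over $\IZF+\DC$.
Lemma~\ref{lem:baire} does not help, since it needs a countable space and $V^\OO$ has non-standard reals.

\end{document}
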